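# A Short Proof of the Risk Bounds for Bayesian Wavelet Estimators

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the main theorem of Abramovich, Amato & Angelini (2004). That theorem bounds the mean squared error over Besov balls of the posterior mean, posterior median and Bayes Factor estimators, for a prior mixing a point mass at zero with a Gaussian density. One convexity inequality shows that, whatever the data, the posterior stays close to a linear estimator. This settles the mean and the median together. The Bayes Factor needs only an elementary inequality for hard thresholding. The resulting bounds are slightly sharper than the original ones, except in two boundary cases for the Bayes Factor, where we show that the published statement is false and correct it.

Key words: Bayes Factor, Besov spaces, linear shrinkage, posterior mean, posterior median, thresholding, wavelets

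## 1. Introduction

Suppose that an unknown function $f$ is observed in white noise,

$$dY(t)=f(t)\,dt+\sigma_n\,dW(t),\qquad 0\le t\le 1,\quad \sigma_n^2=\epsilon^2/n. \tag{1}$$

This is the usual idealization of non-parametric regression with $n$ observations. Functions in Besov spaces have few large wavelet coefficients. Abramovich *et al.* (1998) expressed this through a prior under which each coefficient is either zero or Gaussian. Abramovich, Amato & Angelini (2004), hereafter AAA, found the convergence rates of three estimators derived from this prior. Their main result is the set of upper bounds in their theorem 2.

The proof in AAA has a separate argument for each estimator. For the mean, it evaluates a Gaussian integral involving the posterior odds. For the median, it approximates an implicitly defined threshold and passes through two auxiliary quantities. The median and the Bayes Factor both rely on the hard thresholding risk bound of Donoho & Johnstone (1994). Later work widened the setting. Pensky (2006) treated posterior means for other priors and errors, using asymptotic expansions of the posterior integrals. Pensky & Sapatinas (2007) studied the corresponding Bayes Factor rules, and Autin *et al.* (2006) compared Bayesian rules by their maxisets. Lian (2007) studied the whole posterior by entropy and prior mass estimates, at the price of an extra logarithm.

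Our aim is to shorten the argument. The main step is to take the second moment of the posterior *about the linear estimator*. This moment has a bound that does not depend on the data. As a result, we need no formula for the median or its threshold, no expectation of the posterior odds and no Gaussian tail estimate. The upper bounds use the noise only through its first, second and fourth moments, and no external risk bound is quoted.

Several ingredients have precedents. The closest relative of the main step is the bounded shrinkage property of Johnstone & Silverman (2004, 2005). It compares a Bayes rule with the observation itself, and holds for heavy-tailed priors but not for Gaussian ones. Passing from a posterior second moment to the mean and median is standard (Lian, 2007; Castillo & van der Vaart, 2012; Castillo & Mismer, 2018). Comparing the noise with half the threshold is a classical device (e.g. Delyon & Juditsky, 1996; Donoho *et al.*, 1996). The division of the resolution levels into ranges and the sums for the linear estimator follow AAA.

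Section 2 describes the model and states the two inequalities we need. Section 3 gives the results and their exact relation to those of AAA, and section 4 adds some remarks. The proofs are in the appendix, where parts A1 and A2 contain the entire proof of the main theorem.

## 2. The model

### 2.1. Wavelet series and Besov balls

Expand $f$ in a periodic orthonormal wavelet basis. Write $w_{-10}$ for the scaling coefficient and $w_j=(w_{jk})_{0\le k<2^j}$ for the coefficients at level $j\ge0$. Throughout, $1\le p,q\le\infty$ and

$$s'=s-(1/p-1/2)_+>0,$$

where $x_+=\max(x,0)$. The Besov ball $b^s_{p,q}(R)$ of radius $R>0$ consists of the sequences $w$ with

$$|w_{-10}|+\|(a_j)_{j\ge0}\|_q\le R,\qquad a_j=2^{j(s+1/2-1/p)}\|w_j\|_p .$$

For wavelets of regularity greater than $s$, this norm is equivalent to that of $B^s_{p,q}$ (Meyer, 1992). As in AAA, the results are stated for sequences. We have $\|w_j\|_2\le\|w_j\|_p$ for $p<2$, and $\|w_j\|_2\le2^{j(1/2-1/p)}\|w_j\|_p$ for $p\ge2$. Hence, on the ball,

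$$\|w_j\|_2\le R\,2^{-js'}. \tag{2}$$

### 2.2. Prior model

In the wavelet domain, (1) becomes

$$Y_{jk}=w_{jk}+\sigma_nz_{jk}, \tag{3}$$

with independent standard normal $z_{jk}$. Under the prior, the coefficients at levels $j\ge0$ are independent and

$$w_{jk}\sim\pi_jN(0,\tau_j^2)+(1-\pi_j)\delta(0),\qquad \tau_j^2=c_12^{-\alpha j},\quad \pi_j=\min(1,c_22^{-\beta j}), \tag{4}$$

where $\alpha>1$, $\beta\ge0$ and $c_1,c_2>0$. The scaling coefficient has a flat prior and is estimated by $Y_{-10}$. Its risk $\sigma_n^2$ is of smaller order than all the upper bounds below, so we leave it out.

### 2.3. Bayesian wavelet estimators

Put

$$b_j=\frac{\tau_j^2}{\tau_j^2+\sigma_n^2},\qquad v_j=b_j\sigma_n^2,\qquad K_j=\frac{1-\pi_j}{\pi_j}\sqrt{1+\frac{\tau_j^2}{\sigma_n^2}},\qquad L_j=1+2\log(1+K_j).$$

By Bayes' formula, the posterior distribution of $w_{jk}$ is

$$\Pi_{jk}=\frac{1}{1+\eta_{jk}}N(b_jY_{jk},v_j)+\frac{\eta_{jk}}{1+\eta_{jk}}\delta(0),\qquad \eta_{jk}=K_j\exp\left(-\frac{(b_jY_{jk})^2}{2v_j}\right). \tag{5}$$

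Let $\hat w_{jk}$ be its mean and $\tilde w_{jk}$ its median. The Bayes Factor estimator of Vidakovic (1998) is $\check w_{jk}=Y_{jk}I(\eta_{jk}<1)$. Equivalently,

$$\check w_{jk}=Y_{jk}I(|Y_{jk}|>\lambda_j),\qquad \lambda_j^2=\frac{2\sigma_n^2}{b_j}\log\max(K_j,1). \tag{6}$$

The first lemma reduces the mean and the median to the linear rule $b_jY_{jk}$.

**Lemma 1**

*For every value of $Y_{jk}$,*

$$\int(t-b_jY_{jk})^2\,\Pi_{jk}(dt)\le v_jL_j .$$

*Consequently, $(w^*_{jk}-b_jY_{jk})^2\le2v_jL_j$ for both $w^*=\hat w$ and $w^*=\tilde w$.*

The second lemma deals with (6).

**Lemma 2**

*Let $Y=\theta+\xi$ with $\xi\sim N(0,\sigma^2)$, and let $D=YI(|Y|>\lambda)-\theta$, where $\lambda\ge0$. Then $ED^2\le2(\lambda^2+\sigma^2)$. If $\lambda>0$, then also*

$$ED^2\le\tfrac94\min(\theta^2,\lambda^2)+108\,\sigma^4/\lambda^2 .$$

Both lemmas are proved in appendix A1.

## 3. Main results

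For an estimator $w^*$, write

$$\mathcal R(w^*)=\sup_{w\in b^s_{p,q}(R)}E\|w^*-w\|_2^2 .$$

For the Bayes Factor we assume that

$$\beta>0\quad\text{or}\quad c_2<1/2. \tag{7}$$

Without this assumption its risk is infinite (see theorem 2). Define

$$\ell_n=1+\beta\log n,\qquad V_n=\ell_n\,n^{-(\alpha-1)/\alpha},$$

and, for $p<2$,

$$A_n=(\ell_n/n)^{1-p/2}\,n^{-s'p/\alpha},\qquad B_n=\big(n/\sqrt{\ell_n}\big)^{-2s'/(s'+\alpha/2)} .$$

Finally, let $\kappa_n=(\log n)^{(1-p/q)_+}$ in the *critical case*

$$\alpha(2-p)=2s'p, \tag{8}$$

and let $\kappa_n=1$ otherwise.

**Theorem 1 (upper bounds)**

*Let $1\le p,q\le\infty$, $s>(1/p-1/2)_+$, $\alpha>1$ and $\beta\ge0$.*

1. *If $w^*$ is $\hat w$ or $\tilde w$, then*
$$\mathcal R(w^*)=\mathcal O\big(V_n+n^{-2s'/\alpha}\big).$$

2. *Under (7),*
$$\mathcal R(\check w)=\begin{cases}\mathcal O\big(V_n+n^{-2s/\alpha}\big),&p\ge2,\\ \mathcal O\big(V_n+A_n+\kappa_nB_n\big),&1\le p<2.\end{cases}$$

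Neither (7) nor $\kappa_n$ appears in AAA. The next result shows, among other things, that neither can be removed. It is not used in the proof of theorem 1.

**Theorem 2 (lower bounds)**

*For the parameters of theorem 1, there is $c>0$ such that the following hold for all large $n$.*

1. *If $\beta>0$, all three estimators satisfy $\mathcal R(w^*)\ge c(\log n/n)^{2s/(2s+1)}$.*
2. *If $p<2$ and $w^*$ is $\hat w$ or $\tilde w$, then $\mathcal R(w^*)\ge cn^{-2s'/\alpha}$.*
3. *If $p<2$ and (7) holds, then $\mathcal R(\check w)\ge c\kappa_nB_n$.*
4. *If (7) fails, then $\mathcal R(\check w)=\infty$.*

We now compare theorem 1 with theorem 2 of AAA. For the mean and the median, and for the Bayes Factor with $p\ge2$, their bounds are those above with $\log n$ in place of $\ell_n$. For the Bayes Factor with $p<2$, their bound is $\mathcal O(P_n)$, where in our notation

$$P_n=\log n\;n^{-(\alpha-1)/\alpha}+(\log n)^{(2-p)/p}\left\{n^{-(1-p/2+s'p/\alpha)}+\Big(\frac{n}{\sqrt{\log n}}\Big)^{-2s'/(s'+\alpha/2)}\right\}.$$

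Since $\ell_n=\mathcal O(\log n)$ and $1-p/2\le(2-p)/p$, we have

$$V_n+A_n+(\log n)^{(2-p)/p}B_n=\mathcal O(P_n).$$

Together with parts 3 and 4 of theorem 2, this gives the following.

**Corollary 1**

*Theorem 1 implies each bound in theorem 2 of AAA for every choice of parameters for which that bound is true. The bounds for $\hat w$ and $\tilde w$ always hold. Those for $\check w$ fail in exactly two situations:*

1. *$\beta=0$ and $c_2\ge1/2$;*
2. *$p<2$ and $\kappa_nB_n\ne\mathcal O(P_n)$, which requires both (8) and $1-p/q>(2-p)/p$.*

The second situation does occur. Take $s=1$, $p=3/2$, $q=\infty$, $\alpha=5$ and $\beta>0$. Then the risk is at least $c(\log n)^{5/4}n^{-1/2}$, whereas $P_n\asymp(\log n)^{7/12}n^{-1/2}$.

The optimality results follow by choosing $\alpha$ as in AAA. Let $p_0=(2s+2)/(2s+1)$, and let $\alpha^*$ be the positive root of $x^2-(2s'+1)x-2s'$.

**Corollary 2**

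1. *If $\alpha=2s'+1$, then $\hat w$ and $\tilde w$ have maximal risk $\mathcal O(\log n\;n^{-2s'/(2s'+1)})$.*
2. *Assume (7). Take $\alpha=2s+1$ if $p\ge p_0$, and $\alpha=\alpha^*$ if $p<p_0$. Then $\mathcal R(\check w)=\mathcal O\big((\log n)^\gamma n^{-(\alpha-1)/\alpha}\big)$. Here $\gamma=1$ for $p\ne p_0$, and $\gamma=\max\{1,\,1-p/2+(1-p/q)_+\}$ for $p=p_0$.*

The minimax rate is $n^{-2s/(2s+1)}$, and the best rate for linear estimators is $n^{-2s'/(2s'+1)}$ (Donoho & Johnstone, 1998). Thus, up to logarithms, the mean and the median attain the linear rate, which is minimax for $p\ge2$. The Bayes Factor is minimax up to logarithms for $p\ge p_0$.

## 4. Discussion and concluding remarks

Lemma 1 explains why two non-linear estimators behave like a linear one. By (10) below, their squared distance from $(b_jY_{jk})$ is $\mathcal O(V_n)$ for every data set. The Bayes Factor can do better because it leaves large observations at fine levels unshrunk.

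The same lemma controls the whole posterior $\Pi$. Using its first assertion in part 1 of the proof of theorem 1 gives

$$\sup_{w\in b^s_{p,q}(R)}E\int\|t-w\|_2^2\,\Pi(dt\mid Y)=\mathcal O\big(V_n+n^{-2s'/\alpha}\big).$$

Take $\alpha=2s'+1$. By Markov's inequality, the posterior concentrates within squared distance $m_n\log n\;n^{-2s'/(2s'+1)}$ of $w$, for any $m_n\to\infty$. Lian (2007) obtained this with $(\log n)^2$ in place of $m_n\log n$, and suspected that the second logarithm was unnecessary.

For the values of $\alpha$ in corollary 2, theorem 2 also recovers the lower bounds in theorems 3 and 4 of AAA, with the proviso that their logarithmic factor needs $\beta>0$. For $\beta=0$ we have $\ell_n=1$. In that case, for $p\ge2$ and $\alpha=2s+1$, theorem 1 gives the exact minimax rate. This agrees with the observation of Pensky (2006) that the logarithm is due to the choice of mixing weights.

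## Appendix

The letters $c$ and $C$ denote positive constants that may change at each occurrence. They may depend on the fixed parameters, but not on $n$, $j$, $k$ or $w$. From A2 onwards, $n$ is sufficiently large.

### Appendix A1: Proofs of the lemmas

*Proof of lemma 1.* Drop the indices. Put $u=(bY)^2/(2v)$ and $\rho=\eta/(1+\eta)$. By (5), $\rho e^u\le\eta e^u=K$. Convexity of the exponential then gives

$$e^{\rho u}\le1-\rho+\rho e^u\le1+K .$$

Hence

$$\int(t-bY)^2\,\Pi(dt)=(1-\rho)v+\rho(bY)^2\le v(1+2\rho u)\le vL .$$

For the mean, the second assertion follows from Jensen's inequality. For the median, at least half of the posterior mass lies at distance $|\tilde w-bY|$ or more from $bY$. Therefore $\frac12(\tilde w-bY)^2\le vL$. ∎

*Proof of lemma 2.* Thresholding moves $Y$ by at most $\lambda$, so $|D|\le\lambda+|\xi|$. This gives the first bound.

If $|\xi|>\lambda/2$, then $|D|\le3|\xi|\le6\xi^2/\lambda$. If $|\xi|\le\lambda/2$, then $|D|\le3\lambda/2$. In this case also $|D|\le|\theta|$, because either $D=-\theta$, or $|Y|>\lambda$ and $|D|=|\xi|\le\lambda/2<|\theta|$. Thus

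$$D^2\le\tfrac94\min(\theta^2,\lambda^2)+36\,\xi^4/\lambda^2,$$

and it remains to use $E\xi^4=3\sigma^4$. ∎

### Appendix A2: Proof of theorem 1

Let $J=\alpha^{-1}\log_2n$, which need not be an integer. We have $\tau_j^2/\sigma_n^2=(c_1/\epsilon^2)2^{\alpha(J-j)}$ and $1+K_j\le\pi_j^{-1}(1+\tau_j^2/\sigma_n^2)^{1/2}$. Therefore

$$b_j\asymp\min(1,2^{\alpha(J-j)}),\qquad 1-b_j\asymp\min(1,2^{\alpha(j-J)}),\qquad L_j\le C\{1+\beta j+(J-j)_+\}. \tag{9}$$

In particular $L_j\le C(\ell_n+|j-J|)$. Since $\alpha>1$, it follows that

$$\sum_{j\ge0}2^jv_jL_j\le C\,\frac{2^J}{n}\sum_{j\ge0}2^{-\min(1,\alpha-1)|j-J|}\,(\ell_n+|j-J|)\le CV_n . \tag{10}$$

*1. Posterior mean and posterior median.* The linear rule $b_jY_{jk}$ has risk $b_j^2\sigma_n^2+(1-b_j)^2w_{jk}^2$, and $b_j^2\sigma_n^2\le v_jL_j$. So lemma 1 gives

$$E(w^*_{jk}-w_{jk})^2\le6v_jL_j+2(1-b_j)^2w_{jk}^2 .$$

The first terms sum to $\mathcal O(V_n)$ by (10). For the second terms, put $\nu=\min(s',\alpha/2)$. By (2) and (9),

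$$\sum_{j\ge0}(1-b_j)^2\|w_j\|_2^2\le\frac{C}{n^2}\sum_{j\le J}2^{2(\alpha-\nu)j}+C\sum_{j>J}2^{-2\nu j}\le Cn^{-2\nu/\alpha}\le C\big(n^{-2s'/\alpha}+n^{-1}\big).$$

As $n^{-1}\le V_n$, part 1 follows.

*2. Bayes Factor.* For $j\le J$ we use the first bound of lemma 2. Here $b_j\ge c$, so $\lambda_j^2+\sigma_n^2\le\sigma_n^2L_j/b_j\le Cv_jL_j$. For $j>J$ we use the second bound. Here (7) gives $\log K_j\ge\log\{(1-\pi_j)/\pi_j\}\ge c$, so $\sigma_n^4/\lambda_j^2=v_j/(2\log K_j)\le Cv_j$. By (10),

$$E\|\check w-w\|_2^2\le C(V_n+S),\qquad S=\sum_{j>J}\sum_k\min(w_{jk}^2,\lambda_j^2).$$

For $p\ge2$, (2) gives $S\le\sum_{j>J}\|w_j\|_2^2\le Cn^{-2s/\alpha}$, as required.

Now let $p<2$. Define $\mu_x$, for real $x$, and the real number $M\asymp\log n$ by

$$\mu_x=\sqrt{\ell_n}\;2^{\alpha x/2}/n,\qquad \mu_M=2^{-Ms'}. \tag{11}$$

Then $2^{-2Ms'}=B_n$, so by (2) the levels $j>M$ contribute at most $CB_n$ to $S$. For $J<j\le M$, (9) gives $\lambda_j^2\le\sigma_n^2L_j/b_j\le C\mu_j^2$. Using $\min(\theta^2,\lambda^2)\le|\theta|^p\lambda^{2-p}$, we obtain

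$$S\le CB_n+C\sum_{J<j\le M}a_j^p\,g(j),\qquad g(x)=\mu_x^{2-p}\,2^{-xs'p}.$$

The function $g$ is exponential, with $g(J)=A_n$ and $g(M)=B_n$. It is constant exactly when (8) holds.

If (8) fails, use $a_j\le R$ and sum the geometric progression to get $S\le C(A_n+B_n)$. If (8) holds, the last sum equals $B_n\sum_{J<j\le M}a_j^p$. By Hölder's inequality (or by $\|a\|_p\le\|a\|_q$ when $q\le p$), this is at most $B_nR^pM^{(1-p/q)_+}\le C\kappa_nB_n$. ∎

### Appendix A3: Proofs of the remaining results

**Proof of theorem 2**

We first show that

$$E(w^*_{jk}-w_{jk})^2\ge w_{jk}^2/8 \tag{12}$$

in each of two situations:

- (a) $0\le w_{jk}\le\lambda_j$, and $w^*$ is any of the three estimators;
- (b) $w_{jk}\ge0$, $b_j\le1/2$, and $w^*$ is $\hat w$ or $\tilde w$.

The event $\{Y_{jk}\le w_{jk}\}$ has probability $1/2$, so it suffices to check that $w^*_{jk}\le w_{jk}/2$ on it. The mean and the median of (5) lie between the centres $0$ and $b_jY_{jk}$ of its two components. This settles (b). It also settles (a) when $Y_{jk}\le0$, since then $\check w_{jk}\le 0$ as well. If $0<Y_{jk}\le\lambda_j$, then $\eta_{jk}\ge1$, so $\tilde w_{jk}=\check w_{jk}=0$ and $\hat w_{jk}\le Y_{jk}/2$. This proves (12).

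Under (7), $\log K_j\ge\log\{(1-\pi_j)/\pi_j\}\ge c\ell_n$ at levels $j\asymp\log n$. At such levels, (6) and (9) give

$$\lambda_j\ge c\max\big(\sqrt{\ell_n/n},\,\mu_j\big). \tag{13}$$

In the constructions below, all unspecified coefficients are zero. The constant $c$ in the coefficients is chosen so small that $w\in b^s_{p,q}(R)$ and, by (13), situation (a) applies.

*Part 1.* Choose $j$ with $2^j\le(n/\log n)^{1/(2s+1)}<2^{j+1}$, and set $w_{jk}=c\sqrt{\log n/n}$ for all $k$. Then $a_j\le c$ and $\|w\|_2^2\asymp(\log n/n)^{2s/(2s+1)}$. Now apply (12).

*Part 2.* Let $j=J+\mathcal O(1)$ be the first level with $b_j\le1/2$. Set $w_{j0}=R2^{-js'}$ and apply (12) in situation (b).

*Part 3.* The single coefficient $w_{j0}=c\mu_M=c2^{-Ms'}$ at level $j=\lceil M\rceil$ gives $\mathcal R(\check w)\ge cB_n$. It remains to treat the critical case with $q>p$. Condition (8) can be written as $\alpha/p=s'+\alpha/2$. At each level with

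$$\frac{\alpha}{\alpha+1}M\le j\le\frac{\alpha+1}{\alpha+2}M,$$

set $N_j=\lfloor M^{-p/q}2^{\alpha(M-j)}\rfloor$ coefficients equal to $c\mu_j=c2^{-Ms'-\alpha(M-j)/2}$. The range of $j$ ensures that $1\le N_j\le2^j$ for large $n$. At these levels,

$$a_j=c\,2^{js'}N_j^{1/p}\mu_j\le cM^{-1/q},\qquad \|w_j\|_2^2\asymp M^{-p/q}B_n .$$

The number of such levels is between $cM$ and $M$. So $w$ lies in the ball and $\|w\|_2^2\asymp M^{1-p/q}B_n\asymp\kappa_nB_n$. Now apply (12).

*Part 4.* If (7) fails, then $\pi_j\ge1/2$ for all $j$. With $x=\tau_j^2/\sigma_n^2$, (6) gives

$$\lambda_j^2\le\sigma_n^2\,\frac{1+x}{x}\log(1+x)\le\sigma_n^2+\tau_j^2\le\sigma_n^2+c_1 .$$

At $w=0$, every coefficient therefore has risk at least $E\{\xi^2I(\xi^2>\sigma_n^2+c_1)\}>0$, where $\xi\sim N(0,\sigma_n^2)$. There are infinitely many coefficients, so the total risk is infinite. ∎

**Proof of corollary 2**

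Part 1, and part 2 for $p\ge2$, follow by substitution in theorem 1.

Let $p<2$. The powers of $\ell_n$ in $A_n$ and $B_n$ are less than one. The exponent of $1/n$ in $A_n$ equals $(\alpha-1)/\alpha+p(2s+1-\alpha)/(2\alpha)$. The exponent in $B_n$ exceeds $(\alpha-1)/\alpha$ for $\alpha<\alpha^*$, and equals it at $\alpha=\alpha^*$. Hence

$$A_n+B_n=\mathcal O(\log n\;n^{-(\alpha-1)/\alpha})\qquad\text{for }\alpha=\min(2s+1,\alpha^*).$$

The polynomial defining $\alpha^*$ takes the value $2(2s+1)(p_0/p-1)$ at $x=2s+1$. So this minimum is the stated choice of $\alpha$.

For this choice, (8) holds exactly when the two exponents coincide. That means $2s+1=\alpha^*$, or $p=p_0$. In that case $\kappa_nB_n=\kappa_nA_n=\kappa_n\ell_n^{1-p/2}n^{-(\alpha-1)/\alpha}$, which gives the stated value of $\gamma$. ∎
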